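# The Exact Range of Well-Posedness for Evolution Problems with φ-Monotone Subdifferentials

Claude

*Autonomous unpublished manuscript*

Consider the lower semicontinuous functions $f$, bounded from below on a Hilbert space, whose subgradients of norm at most $s$ form a hypomonotone operator with constant $\varphi(s)$. Primal lower nice functions correspond locally to linear $\varphi$. For every continuous nondecreasing $\varphi>0$ we decide whether the inclusion $\dot u+\partial f(u)\ni0$ is well posed for all such $f$. Nagumo's condition $\int^\infty s\,ds/\varphi(s)=\infty$ is necessary and sufficient for global existence from $\operatorname{dom}\partial f$, and for hypomonotonicity to imply the generalized convexity of Degiovanni, Marino and Tosques. A slightly stronger condition, which still allows the growth $s^2\log s$, is necessary and sufficient for existence from $\operatorname{dom}f$, and for uniqueness among the solutions along which $f$ does not increase. Uniqueness among all absolutely continuous solutions holds if and only if $\varphi$ grows at most linearly. In particular, we construct a prox-regular function on $\ell^2$ whose domain contains a point from which no solution starts.

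*Keywords:* Differential inclusions, primal lower nice functions, prox-regular functions, Nagumo condition

*2020 Mathematics Subject Classification:* 34G25, 49J52, 49J53, 47J35

## Introduction

Let $H$ be a real Hilbert space and let $f:H\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc). The steepest descent of $f$ from $u_0\in\operatorname{dom}f$ is described by
$$\dot u(t)+\partial f(u(t))\ni0\quad\text{a.e.},\qquad u(0)=u_0, \tag{P}$$
where $\partial$ is the Fréchet subdifferential. For convex $f$ the theory is complete (see Brézis [3]). There is exactly one solution, it enters $\operatorname{dom}\partial f$ at once, it moves against the subgradient of least norm, and the energy it dissipates equals the decrease of $f$.

Degiovanni, Marino and Tosques [6] (see also [5]) carried much of this over to functions satisfying
$$f(y)\ge f(x)+\langle v,y-x\rangle-\Phi\big(x,y,f(x),f(y),\|v\|\big)\|y-x\|^2 \tag{1}$$
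for all $x,y\in\operatorname{dom}f$, $v\in\partial f(x)$ and some continuous $\Phi$. We call these functions *$\Phi$-convex*. For arbitrary $\Phi$, local solutions start from the points of $\operatorname{dom}\partial f$. General initial points are covered by the theory *of order two*, in which the lack of convexity or of monotonicity grows at most quadratically with the subgradients (see also [13]). Guillaume [8] later treated qualified convex composite functions.

Marcellin and Thibault [12] developed the whole theory for the *primal lower nice* (pln) functions of Poliquin [16], with uniqueness among all absolutely continuous solutions. Their theorem is still a reference for subgradient curves in nonsmooth optimization (see, e.g., [10]), and its hypothesis can be checked on the operator $\partial f$. Indeed, by [16, 9], $f$ is pln at a point if and only if, near that point,
$$\langle v-w,x-y\rangle\ge-\varphi\big(\max\{\|v\|,\|w\|\}\big)\|x-y\|^2\qquad\text{for } v\in\partial f(x),\ w\in\partial f(y), \tag{2}$$
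with $\varphi(s)=c(1+s)$. It is pointed out in [12], after Proposition 1.3, that no such test is available for general $\Phi$-convexity. With an arbitrary $\varphi$, inequality (2) only asks that the bounded parts of $\partial f$ be hypomonotone, which is the kind of property that describes prox-regular functions [17, 1].

For which $\varphi$, then, does (2) imply (1), and for which $\varphi$ does it make (P) well posed? We answer both questions for every continuous nondecreasing $\varphi>0$. Put
$$K(s):=\max\Big\{2,\ \max_{1\le\sigma\le s}\frac{\varphi(\sigma)}{\sigma^2}\Big\}\quad(s\ge1),\qquad K(s):=K(1)\quad(0<s<1).$$
Three conditions appear, each stronger than the one before:
$$(N)\ \int_1^\infty\frac{s\,ds}{\varphi(s)}=\infty,\qquad (O)\ \int_1^\infty\frac{ds}{sK(s)}=\infty,\qquad (L)\ \sup_{s\ge1}\frac{\varphi(s)}s<\infty .$$
Theorem 5.1 concerns the class of all proper lsc functions on Hilbert spaces that are bounded from below and satisfy (2). It states the following.

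* All functions of the class are $\Phi$-convex if and only if $(N)$ holds. The same condition characterizes global existence from every point of $\operatorname{dom}\partial f$.
* Solutions exist from every point of $\operatorname{dom}f$ if and only if $(O)$ holds. The same condition characterizes uniqueness among the solutions along which $f$ does not increase. It also yields the smoothing effect, the least norm property and the energy identity.
* Uniqueness among all absolutely continuous solutions holds if and only if $(L)$ holds.

So the linear growth of the pln class is exactly what the theorem of [12] needs in the form stated there. If only solutions with nonincreasing energy are admitted, $\varphi(s)=(1+s^2)\log^a(e+s)$ is allowed precisely when $a\le1$. Beyond $(O)$, even local existence fails for a prox-regular function on $\ell^2$. These equivalences concern the class as a whole, since an individual function may have a good flow for other reasons. The positive results need (2) only locally and on sublevel sets.

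The positive results for at most quadratic $\varphi$ belong to the theory of [6], and the sufficiency of $(L)$ is in [12]. To our knowledge, the results beyond quadratic growth and the necessity of the three conditions are new. Condition $(N)$ is Nagumo's condition for second order equations [14], and our comparison estimate ends with Osgood's argument [15]. Osgood moduli in the distance variable were used for gradient flows by Craig [4]. Hessian bounds that depend on the gradient, with a critical role for quadratic growth, also occur in smooth optimization [11]. Peano's theorem is known to fail in infinite dimensions [7], but here the counterexample has to be a gradient system obeying (2). Its logic is that of Yablo's paradox [19].

Section 1 proves the subdifferential test. Sections 2 and 3 deal with local and global solutions. Section 4 constructs the counterexamples, and Section 5 assembles the characterization.

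## 1. Definitions and preliminary results

Open and closed balls are written $B(x,r)$ and $B[x,r]$. Recall that $v\in\partial f(x)$ means that $f(x)<+\infty$ and $f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)$. The set $\partial f(x)$ is closed and convex. When it is nonempty, $\partial^0f(x)$ is its element of least norm.

We use the Borwein–Preiss principle [2] in the following form. If $h$ is proper, lsc and bounded from below on $H$, there are $z_n$ and $\zeta_n\in\partial h(z_n)$ with $h(z_n)\to\inf h$ and $\zeta_n\to0$. We call $(z_n,\zeta_n)$ a *critical minimizing sequence*. A function defined on a closed ball is extended by $+\infty$ for this purpose. As a standard consequence, each $x\in\operatorname{dom}f$ is the limit of points $x_n\in\operatorname{dom}\partial f$ with $f(x_n)\to f(x)$.

**Definition 1.1.** A *modulus* is a continuous nondecreasing function $\varphi:[0,+\infty[\,\to\,]0,+\infty[$. We say that $\partial f$ is *$\varphi$-monotone on $W\subset H$* if (2) holds for $x,y\in W$. The class $\mathcal M(\varphi)$ consists of the proper lsc functions, on arbitrary real Hilbert spaces, that are bounded from below and whose subdifferential is $\varphi$-monotone on the whole space.

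Inequality (2) follows by addition from
$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac12\varphi(\|v\|)\|y-x\|^2\qquad\text{for all }x,y\in H,\ v\in\partial f(x). \tag{3}$$
An lsc function satisfying (3) is $\Phi$-convex, and it is prox-regular at each point for each of its subgradients there.

**Remark 1.2.** Under $(L)$ the function $K$ is bounded, and one always has $\varphi(s)\le s^2K(s)$ for $s\ge1$. Hence $(L)\Rightarrow(O)\Rightarrow(N)$. The last two conditions agree when $\varphi(s)/s^2$ is eventually monotone.

They differ in general. Let $s_0=1$ and $s_{k+1}=4s_k^2$, and take a modulus equal to $s_{k+1}^2$ on $[2s_k,s_{k+1}]$. Each interval $[s_{k+1}/2,s_{k+1}]$ contributes $3/8$ to the integral in $(N)$, whereas $K(s)\ge s/2$ for $s\ge2$.

**Definition 1.3.** A *solution* on an interval $I$ is a locally absolutely continuous map $u:I\to H$ with $-\dot u(t)\in\partial f(u(t))$ a.e. It is *descending* if $f\circ u$ is finite and nonincreasing. When $I$ is open on the right, the solution is *regular* if

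* $u$ is locally Lipschitz and $u(I)\subset\operatorname{dom}\partial f$;
* the right derivative $\dot u_+(t)$ exists for all $t\in I$, equals $-\partial^0f(u(t))$, and is right continuous;
* for all $a\le b$ in $I$,
$$f(u(a))-f(u(b))=\int_a^b\|\dot u\|^2\,dt. \tag{4}$$

If $g:H\to\mathbb R$ is continuous and $g+\frac\Lambda2\|\cdot\|^2$ is convex for some $\Lambda$, then a regular solution for $g$ starts from every point. This is classical (see [3, Chapter III], or [12, Theorem 2.9 and Proposition 2.12]).

Let $u$ be a descending solution. At almost every $t$, both $u$ and $f\circ u$ are differentiable, and the subgradient inequality, used on both sides of $t$, gives $(f\circ u)'(t)=-\|\dot u(t)\|^2$. Therefore, for $a<b$,
$$\frac{\|u(b)-u(a)\|^2}{b-a}\le\int_a^b\|\dot u\|^2\,dt\le f(u(a))-f(u(b)). \tag{5}$$

The local results are proved under the following assumption.

$(E)$ *The function $f$ is proper and lsc, $\bar x\in H$, $r>0$, and $m<M$ are real numbers. One has $f\ge m$ on $B[\bar x,4r]$, and $\partial f$ is $\varphi$-monotone on $W:=\{x\in B[\bar x,4r]:f(x)\le M+1\}$.*

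We then write $V:=\{x\in B[\bar x,3r]:f(x)\le M\}$.

**Theorem 1.4 (Subdifferential test).** *Assume $(E)$ and $(N)$. For each $S>0$ there is $\Lambda>0$ such that*
$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac\Lambda2\|y-x\|^2 \tag{6}$$
*whenever $x\in V$, $v\in\partial f(x)$, $\|v\|\le S$ and $y\in B[\bar x,4r]$. The constant $\Lambda$ depends only on $\varphi$, $S$, $M-m$ and $r_0:=\min\{r,1/(2S)\}$.*

**Proof.** $*$ **A radial barrier.** For integers $j\ge0$ put
$$t_j:=2^j,\qquad\rho_j:=\min\Big\{r_0,\frac{t_j}{2\varphi(S+t_j)}\Big\}.$$
When $t_j\ge S$, the integral of $s/\varphi(s)$ over $[2t_j,4t_j]$ is at most $6t_j^2/\varphi(S+t_j)$. So $(N)$ gives $\sum_jt_j\rho_j=\infty$. Choose $J$ with $\sum_{j\le J}t_j\rho_j\ge2(M-m+1)$, and let $R:=\max_{j\le J}\rho_j$. For $\rho\in[0,R]$ define
$$\theta(\rho):=\max\{t_j:j\le J,\ \rho_j\ge\rho\},\qquad\ell(\rho):=\int_0^\rho\theta .$$
The function $\ell$ is concave and piecewise affine, and $\ell(\rho)\le t_J\rho$. The largest of finitely many distinct powers of $2$ is at least half their sum, so $\ell(R)\ge M-m+1$.

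Choose $\Lambda>\varphi(S+2t_J)$ with $\Lambda R^2/2\ge\ell(R)$, and put
$$k(\rho):=\min\{\Lambda\rho^2/2,\ \ell(\rho)\}.$$
Thus $k$ is the minimum of finitely many smooth functions, namely the parabola and the affine pieces of $\ell$. If one of them, $k_*$, satisfies $k_*(\rho)=k(\rho)$ at some $\rho\in\,]0,R]$, then
$$k_*'(\rho)>\varphi\big(S+k_*'(\rho)\big)\rho. \tag{7}$$
For the parabola this holds because $\Lambda\rho^2/2\le t_J\rho$ gives $k_*'(\rho)=\Lambda\rho\le2t_J$. For the piece of slope $t_j$ it holds because that piece agrees with $\ell$ only at points $\rho\le\rho_j$.

$*$ **Comparison with the barrier.** Fix $x$ and $v$ as in the statement. On $B[x,R]$ let
$$h(z):=f(z)-f(x)-\langle v,z-x\rangle+k(\|z-x\|),$$
and suppose that $\mu:=\inf h<0$. For some $k_*$, the function $h_*$ obtained by writing $k_*$ for $k$ also has infimum $\mu$. Take a critical minimizing sequence $(z_n,\zeta_n)$ for $h_*$ such that $d_n:=\|z_n-x\|$ converges to some $\rho$. Since $\mu\le h\le h_*$, we have $h(z_n)\to\mu$ and $k_*(\rho)=k(\rho)$.

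Lower semicontinuity at $x$ excludes $\rho=0$. The inequality $m-M-SR+k(R)\ge1/2$ excludes $\rho=R$. For large $n$ we have $f(z_n)\le f(x)+SR$, hence $z_n\in W$, and
$$v-k_*'(d_n)\frac{z_n-x}{d_n}+\zeta_n\in\partial f(z_n).$$
Apply (2) to this subgradient and to $v$, and let $n\to\infty$. We get $k_*'(\rho)\le\varphi(S+k_*'(\rho))\rho$, contrary to (7). Hence $h\ge0$, which gives (6) when $\|y-x\|\le R$.

If $\rho:=\|y-x\|>R$, then
$$\Lambda\rho^2/2-S\rho\ge(\rho/R)\big(\Lambda R^2/2-SR\big)\ge M-m,$$
and (6) follows from $f(y)\ge m$. $\square$

**Corollary 1.5.** *Assume $(E)$ and $(N)$. Let $x_n\in V$ converge to $x$, and let $v_n\in\partial f(x_n)$ be bounded. Then $x\in\operatorname{dom}\partial f$, $\|\partial^0f(x)\|\le\liminf\|v_n\|$ and $f(x_n)\to f(x)$.*

**Proof.** Write (6) at $(x_n,v_n)$. The choice $y=x$ gives $\limsup f(x_n)\le f(x)$, so $f(x_n)\to f(x)$. Passing to the limit for arbitrary $y$ shows that the limit of each weakly convergent subsequence of $(v_n)$ lies in $\partial f(x)$. $\square$

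We can now replace $f$, as far as its bounded subgradients are concerned, by a function that is convex up to a square. Truncations of this kind come from the theory of prox-regularity [17, 1, 18].

**Lemma 1.6.** *Assume $(E)$ and $(N)$. Let $x\in B(\bar x,3r)\cap\operatorname{dom}\partial f$ with $f(x)<M$, and let $S>\|\partial^0f(x)\|$. There are $\delta>0$ and a continuous $g:H\to\mathbb R$, convex up to a square, such that for $y\in B(x,\delta)$ and $\|w\|\le S$,*
$$w\in\partial g(y)\iff w\in\partial f(y)\ \text{ and }\ f(y)\le M .$$
*Moreover, $f(y)=g(y)$ whenever these properties hold.*

**Proof.** Take $\Lambda$ from Theorem 1.4 for the bound $8S$, so large that $B[x,3S/\Lambda]\subset B[\bar x,3r]$ and $f(x)+3S^2/\Lambda<M$. Put $\delta:=S/(13\Lambda)$. Let $G$ be the set of pairs $(z,p)$ with $z\in V$, $p\in\partial f(z)$ and $\|p\|\le8S$, and define
$$g(y):=\sup_{(z,p)\in G}\Big\{f(z)+\langle p,y-z\rangle-\frac\Lambda2\|y-z\|^2\Big\}.$$
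The function $g+\frac\Lambda2\|\cdot\|^2$ is finite, convex and lsc, hence continuous. By (6), $g\le f$ on $B[\bar x,4r]$. Consequently $g(z)=f(z)$ and $p\in\partial g(z)$ for $(z,p)\in G$. This proves the implication from right to left.

Conversely, let $y\in B(x,\delta)$ and $w\in\partial g(y)$ with $\|w\|\le S$. On $B[\bar x,4r]$ consider
$$h(z):=f(z)-\langle w,z-y\rangle+\tfrac{3}2\Lambda\|z-y\|^2 .$$
By (6) at $(x,\partial^0f(x))$,
$$h(z)-h(x)\ge\|z-x\|\big(\Lambda\|z-x\|-2S-3\Lambda\delta\big).$$
A critical minimizing sequence $(z_n,\zeta_n)$ for $h$ therefore satisfies
$$\limsup\|z_n-x\|\le2S/\Lambda+3\delta<3S/\Lambda,\qquad\limsup f(z_n)\le f(x)+3S^2/\Lambda .$$
For large $n$, the vector $p_n:=w-3\Lambda(z_n-y)+\zeta_n$ lies in $\partial f(z_n)$, and $\limsup\|p_n\|\le7S+12\Lambda\delta<8S$. So $(z_n,p_n)\in G$ eventually, and $p_n\in\partial g(z_n)$.

The monotonicity of $\partial g+\Lambda I$ now gives $2\Lambda\|z_n-y\|\le\|\zeta_n\|$. Hence $z_n\to y$ and
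$$g(y)\le f(y)\le\lim f(z_n)=\lim g(z_n)=g(y)\le M .$$
Thus $g$ touches $f$ from below at $y$, and $w\in\partial f(y)$. $\square$

## 2. Local solutions

### 2.1. *A priori* estimates

For $d>0$ and $s\ge0$ put
$$\Gamma(d):=\int_1^d\frac{d\rho}{\rho K(1/\rho)},\qquad \mathcal N(s):=\int_0^s\frac{\sigma\,d\sigma}{\varphi(\sigma)} .$$
Condition $(N)$ says that $\mathcal N$ is unbounded. Condition $(O)$ says that $\Gamma(d)\to-\infty$ as $d\downarrow0$, and we then set $\Gamma(0):=-\infty$.

**Lemma 2.1.** *Let $u_1,u_2$ be solutions on $[a,b]$ with values in a set on which $\partial f$ is $\varphi$-monotone, and let $d:=\|u_1-u_2\|$. Then*
$$d(b)\le d(a)\exp\int_a^b\varphi\big(\max\{\|\dot u_1\|,\|\dot u_2\|\}\big)\,dt \tag{8}$$
*whenever the integral is finite. If $(O)$ holds and $\dot u_1,\dot u_2\in L^2(a,b;H)$, then*
$$\Gamma(d(b))\le\Gamma(d(a))+\int_a^b\big(1+\|\dot u_1\|^2+\|\dot u_2\|^2\big)\,dt. \tag{9}$$

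**Proof.** Estimate (8) follows from (2) and Gronwall's lemma, as in [12, Lemma 2.1].

Let $\sigma:=\max\{1,\|\dot u_1\|,\|\dot u_2\|\}$. Almost everywhere on $\{d>0\}$ we have both $\dot d\le\varphi(\sigma)d$ and $\dot d\le2\sigma$. Use the first bound if $\sigma\le1/d$, and the second one otherwise. In both cases
$$\dot d\le\sigma^2\,d\,K(1/d),$$
that is, $(\Gamma\circ d)'\le\sigma^2$. If $d(b)=0$ there is nothing to prove. If $d(b)>0$, integrating backward from $b$ shows that $\Gamma\circ d$ stays bounded from below. So $d$ does not vanish on $[a,b]$, and (9) follows. $\square$

The next lemma shows that the speed can grow only at the expense of energy.

**Lemma 2.2.** *Assume $(E)$ and $(N)$. Along a regular solution with values in $V$, the function*
$$\mathcal E(t):=f(u(t))+\mathcal N\big(\|\partial^0f(u(t))\|\big)$$
*is nonincreasing.*

**Proof.** Let $s(t):=\|\dot u_+(t)\|$ and $a<b$. Apply (8) to $u$ and $u(\cdot+h)$, divide by $h$, and let $h\downarrow0$. Since $s$ is locally bounded and right continuous, we get $s(b)\le s(a)\exp\int_a^b\varphi(s)\,dt$. Hence
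$$\mathcal E(b)\le f(u(a))-\int_a^bs^2\,dt+\mathcal N\Big(s(a)\exp\int_a^b\varphi(s)\,dt\Big).$$
At $b=a$ the right side equals $\mathcal E(a)$. Its right derivative there is zero, because $\mathcal N'(s)\,s\,\varphi(s)=s^2$. So the upper right Dini derivative of $\mathcal E$ is nonpositive everywhere.

By Corollary 1.5, $\mathcal E$ is lsc. For $\varepsilon>0$, the set of $t\in[a,b]$ with $\mathcal E(t)\le\mathcal E(a)+\varepsilon(t-a)$ is thus closed, and the bound on the Dini derivative forces its largest element to be $b$. It remains to let $\varepsilon\downarrow0$. $\square$

### 2.2. Existence, uniqueness and smoothing

**Theorem 2.3.** *Assume $(E)$. Let $T:=r^2/(M-m)$, and let $u_0\in B(\bar x,r)$ with $f(u_0)<M$.*

(a) *If $(N)$ holds and $u_0\in\operatorname{dom}\partial f$, then (P) has exactly one regular solution on $[0,T[$.*

(b) *If $(O)$ holds, then (P) has exactly one descending solution on $[0,T[$. It is regular on $]0,T[$ and satisfies (4) on $[0,T[$.*

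*In both cases uniqueness also holds on every shorter interval.*

**Proof.** $*$ **Uniqueness.** By (5), a descending solution from $u_0$ cannot leave $B(\bar x,2r)$ before time $T$. So it stays in $V$ and satisfies $\int\|\dot u\|^2\le M-m$. Uniqueness then follows from (8) in case (a), and from (9) in case (b).

$*$ **Starting from $\operatorname{dom}\partial f$.** Let $x,S,g,\delta$ be as in Lemma 1.6, and let $u$ be a regular solution for $g$ starting at $x$. Since $\partial^0f(x)\in\partial g(x)$, its initial speed is less than $S$. By right continuity, $\|\dot u_+(t)\|<S$ and $u(t)\in B(x,\delta)$ for a short time. During that time $f(u(t))=g(u(t))\le M$, and the sets $\partial f(u(t))$ and $\partial g(u(t))$ have the same elements of norm at most $S$. In particular they have the same element of least norm. So $u$ is a regular solution for $f$ on a short interval.

$*$ **Continuation under $(N)$.** In case (a), let $[0,T_*[$ be the largest subinterval of $[0,T[$ that carries a regular solution $u$ from $u_0$. Suppose that $T_*<T$. By Lemma 2.2,
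$$\mathcal N(\|\dot u_+(t)\|)\le\mathcal N(\|\partial^0f(u_0)\|)+M-m,$$
so the speed is bounded. Hence $u(t)$ has a limit $x\in B[\bar x,2r]$ as $t\uparrow T_*$. Corollary 1.5 gives $x\in\operatorname{dom}\partial f$ and $f(u(t))\to f(x)<M$. The previous step extends $u$ as a regular solution beyond $T_*$, a contradiction. This proves (a).

$*$ **Starting from $\operatorname{dom}f$.** Assume $(O)$. Choose $x_n\in B(\bar x,r)\cap\operatorname{dom}\partial f$ with $x_n\to u_0$, $f(x_n)\to f(u_0)$ and $f(x_n)<M$. Let $u_n$ be the regular solution from $x_n$ on $[0,T[$. Since $\int_0^T\|\dot u_n\|^2\le M-m$, estimate (9) shows that $(u_n)$ converges uniformly. The limit $u$ is absolutely continuous, with $\dot u\in L^2(0,T;H)$, $u(0)=u_0$ and $f(u(t))\le f(u_0)$.

By Fatou's lemma, $\liminf_n\|\dot u_n(\tau)\|<\infty$ for almost every $\tau$. Corollary 1.5 gives $u(\tau)\in\operatorname{dom}\partial f$ for these $\tau$. If such a $\tau$ is small, then $u(\tau)\in B(\bar x,r)$, and (a) provides a regular solution on $[\tau,T[$ starting at $u(\tau)$. Comparing it with $u_n$ through (9), we see that it coincides with $u$. Thus $u$ is regular on $]0,T[$.

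Finally, lower semicontinuity and $f(u(t))\le f(u_0)$ give $f(u(t))\to f(u_0)$ as $t\downarrow0$. So (4) extends to $a=0$. $\square$

## 3. Global solutions and their cluster points

In the next theorem the modulus may depend on the point and on the energy level, as it does in [6].

**Theorem 3.1.** *Let $f$ be proper and lsc, with $f\ge-c_0(1+\|\cdot\|^2)$ for some $c_0>0$. Suppose that for each $\bar x\in\operatorname{dom}f$ and each real $M'$ there are a neighborhood $U$ of $\bar x$ and a modulus $\varphi$ such that $\partial f$ is $\varphi$-monotone on $\{x\in U:f(x)\le M'\}$.*

(a) *If these moduli satisfy $(N)$, then for each $u_0\in\operatorname{dom}\partial f$ problem (P) has exactly one regular solution on $[0,+\infty[$.*

(b) *If they satisfy $(O)$, then for each $u_0\in\operatorname{dom}f$ it has exactly one descending solution on $[0,+\infty[$. This solution is regular on $]0,+\infty[$ and satisfies (4) on $[0,+\infty[$.*

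*In both cases, each strong cluster point $u_\infty$ of $u(t)$ as $t\to\infty$ satisfies $0\in\partial f(u_\infty)$ and $f(u_\infty)=\lim_{t\to\infty}f(u(t))$.*

**Proof.** By lower semicontinuity, $(E)$ holds at each $\bar x\in\operatorname{dom}f$, for each $M>f(\bar x)$, with suitable $r$, $m$ and $\varphi$. Theorem 2.3, applied at the last time up to which two solutions agree, gives uniqueness. It also gives a solution $u$ with the stated properties on a maximal interval $[0,T_*[$.

Suppose that $T_*<\infty$, and choose $t_0\in[0,T_*[$ with $4c_0(T_*-t_0)\le1$. By (5), for $t_0<t<T_*$,
$$\|u(t)-u(t_0)\|^2\le(T_*-t_0)\big(f(u_0)+c_0+c_0\|u(t)\|^2\big).$$
So $u$ is bounded and $f\circ u$ is bounded from below. By (5) again, $u(t)$ has a limit $\bar x$ as $t\uparrow T_*$, and $f(\bar x)\le f(u_0)$. Use $(E)$ at $\bar x$ with $M>f(u_0)$. The time $T$ of Theorem 2.3 is the same for all initial points $u(t)$ with $t$ close to $T_*$. Hence $u$ extends beyond $T_*$, a contradiction.

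Let $u(t_n)\to u_\infty$ with $t_n\to\infty$. Then $f\circ u\ge f(u_\infty)$, so $\dot u\in L^2(0,\infty;H)$. We can therefore choose $\tau_n\in[t_n,t_n+1]$ with $\dot u_+(\tau_n)\to0$, and we have $u(\tau_n)\to u_\infty$. Corollary 1.5, with $\bar x=u_\infty$, gives the last assertion. $\square$

## 4. Necessity of the three conditions

Our main examples are built in layers. Each layer is steep enough for $\varphi$ to permit the concavity placed in it.

**Lemma 4.1.** *Let $A_0\subset A_1\subset\cdots$ be nonempty closed convex subsets of $\operatorname{dom}f$, and let $\sigma_k>0$. Suppose that $f$ is constant on $A_0$ and that, for each $k\ge0$:*

(i) *$f+\frac12\varphi(\sigma_k)\|\cdot\|^2$ is convex on $A_{k+1}$;*

(ii) *along the segment from any point of $A_{k+1}\setminus A_k$ to its projection onto $A_k$, the function $f$ decreases by at least $\sigma_k$ per unit length.*

*Then the inequality in (3) holds for all $x,y\in\bigcup_kA_k$ and $v\in\partial f(x)$.*

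**Proof.** We prove it for $x,y\in A_k$ by induction on $k$. A subgradient of $f$ at $x\in A_k$ is also a subgradient of the restriction of $f$ to $A_k$, extended by $+\infty$. This settles $k=0$. By (i), it also settles the case where $x,y\in A_{k+1}$ and $\|v\|\ge\sigma_k$.

Let $x,y\in A_{k+1}$ and $\|v\|<\sigma_k$. Then (ii) forces $x\in A_k$. The projection $y'$ of $y$ onto $A_k$ satisfies $\|y'-x\|\le\|y-x\|$ and, by (ii), $f(y)\ge f(y')+\langle v,y-y'\rangle$. The inequality for $(x,y')$ therefore implies the one for $(x,y)$. $\square$

### 4.1. Failure of $(O)$

**Proposition 4.2.** *Let $\varphi$ be a modulus that does not satisfy $(O)$. For $Y=\mathbb R$ and for $Y=\ell^2$ there is a function $f$ on $\mathbb R\times Y$ that has domain $[0,+\infty[\,\times Y$, is bounded and continuous on that domain, satisfies (3), and has the following property.*

(a) *For $Y=\mathbb R$, two different solutions on $[0,+\infty[$ start from the origin, and both satisfy (4).*

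(b) *For $Y=\ell^2$, no solution starts from the origin, on any interval of positive length.*

**Proof.** $*$ **The scales.** Since $(O)$ fails, $K$ is unbounded. For $k\ge0$ let $\kappa_k:=2^{k+1}K(1)$, and let $\sigma_k$ be the smallest $s\ge1$ with $\varphi(s)=\kappa_ks^2$. Then $\sigma_k$ increases to $+\infty$. Put
$$\delta_k:=\frac{\sigma_k}{\varphi(\sigma_k)}=\frac1{\kappa_k\sigma_k},\qquad\lambda_k:=\log\frac{\delta_k}{\delta_{k+1}}=\log2+\log\frac{\sigma_{k+1}}{\sigma_k}.$$
On $[\sigma_k,\sigma_{k+1}]$ we have $K\le2\kappa_k$. The convergence of the integral in $(O)$ therefore gives
$$\sum_k\sigma_k\delta_k(1+\lambda_k)=\sum_k\frac{1+\lambda_k}{\kappa_k}<\infty. \tag{10}$$

$*$ **Two auxiliary flows.** Fix a smooth nondecreasing $\beta$ with $\beta(t)=t$ on $[0,1]$ and $\beta$ constant on $[2,+\infty[$. Fix a smooth $\alpha$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,+\infty[$.

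For $Y=\mathbb R$ put $E_k(\eta):=\frac12\beta(\eta^2)$ and $G_k:=0$. For $Y=\ell^2$ write $\eta=(\eta_0,\eta_1,\dots)$, let $P_k$ be the projection onto the coordinates of index greater than $k$, and put
$$E_k(\eta):=\tfrac12\beta(\|P_k\eta\|^2),\qquad G_k(\eta):=\alpha(\|P_k\eta\|^2)\arctan\eta_k .$$
These functions and their first two derivatives are bounded uniformly in $k$. In $\ell^2$, the flows $\eta'=\nabla E_k(\eta)$ and $\eta'=\nabla G_k(\eta)$ have the following properties.

1. Under either flow, a coordinate of index greater than $k$ that is zero remains zero.
2. The flow of $E_k$ leaves $\eta_k$ unchanged. The norm $\|P_k\eta\|$ does not decrease, and it grows like $e^\tau$ in the time $\tau$ until it reaches $1$.
3. The flow of $G_k$ fixes every point with $\|P_k\eta\|\ge1$.
4. There is $c\in\,]0,1[$, depending only on $\alpha$, such that the flow of $G_k$, started with $\eta_k=0$, satisfies $\|P_{k-1}\eta\|\ge c$ at each time $\tau\ge1$.

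The first three properties are read off from the gradients. For the fourth, let $C\ge1$ bound the speed of $P_k\eta$, and put $c:=1/(8C)$. If $\|P_k\eta(\tau)\|\ge1/4$, we are done. Otherwise $\|P_k\eta\|\le1/2$ during the preceding time $1/(4C)$, and during that time $\eta_k'=1/(1+\eta_k^2)$. Since $\eta_k$ is nonnegative and nondecreasing, it follows that $\eta_k(\tau)\ge c$.

$*$ **The function.** Given numbers $n_k>0$, choose smooth functions $\chi_k:\mathbb R\to[0,1]$ with support in $]0,n_k+2[$ and equal to $1$ on $[1,n_k+1]$. Their first two derivatives can be bounded by an absolute constant. Put
$$b_k(\xi,\eta):=\chi_k(\xi)E_k(\eta)+\chi_k(\xi-n_k-2)G_k(\eta).$$
There is $\varepsilon>0$, independent of $k$ and of the $n_k$, with $\varepsilon\|\nabla b_k\|\le1/2$ and $\varepsilon\|D^2b_k\|\le1/2$. We now fix
$$n_k:=\frac3\varepsilon\Big(1+\lambda_k+\log\frac1c\Big),\qquad x_k:=\sum_{j\ge k}2(n_j+2)\delta_j .$$
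By (10), $x_k\downarrow0$ and $\sum_k\sigma_k(x_k-x_{k+1})<\infty$. The set $[x_{k+1},x_k[\,\times Y$ will be called *layer $k$*.

Let $a$ be the continuous function on $[0,+\infty[$ with $a(0)=0$, with slope $-2\sigma_k$ on $]x_{k+1},x_k[$, and with slope $0$ beyond $x_0$. It is convex and bounded. Define
$$B(x,y):=\varepsilon\sigma_k\delta_k\,b_k\Big(\frac{x-x_{k+1}}{\delta_k},\frac y{\delta_k}\Big)\quad\text{in layer }k,$$
and $B:=0$ outside the layers. Finally, put $f(x,y):=a(x)-B(x,y)$ for $x\ge0$, and $f:=+\infty$ for $x<0$.

The function $B$ is smooth on $\{x>0\}$ and vanishes near each hyperplane $\{x=x_k\}$. In the interior of layer $k$,
$$\|\nabla B\|\le\tfrac12\sigma_k,\qquad\|D^2B\|\le\tfrac12\varphi(\sigma_k),\qquad\sigma_k\le-\partial_xf\le3\sigma_k. \tag{11}$$
Since $\sigma_k\delta_k\to0$, the function $f$ is bounded and continuous on its domain. For $x>0$ one has $\partial f(x,y)=\partial a(x)\times\{0\}-\nabla B(x,y)$. For $x=0$ the subdifferential is empty, because the right derivative in $x$ is $-\infty$.

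By (11), Lemma 4.1 applies with $A_k=\{x\ge x_k\}$. It gives (3) for pairs of points in $\{x>0\}$. Continuity extends the inequality to the case where the second point lies on $\{x=0\}$, so (3) holds.

$*$ **Crossing a layer.** In layer $k$ a solution satisfies $\sigma_k\le\dot x\le3\sigma_k$ a.e. In the variables $\xi=(x-x_{k+1})/\delta_k$ and $\eta=y/\delta_k$,
$$\dot\eta=\frac{\varepsilon\sigma_k}{\delta_k}\nabla_\eta b_k(\xi,\eta),\qquad 0<\dot\xi\le\frac{3\sigma_k}{\delta_k}.$$
So, up to a change of time, $\eta$ follows first the flow of $E_k$ and then that of $G_k$. Each flow runs for a time at least
$$\varepsilon n_k/3=1+\lambda_k+\log(1/c). \tag{12}$$

$*$ **Proof of (a).** Crossing layer $k$ defines a continuous map $T_k$ from the entry value of $y$ to its exit value. Let $I_k:=[\delta_k,2\delta_k]$. An entry value in $I_{k+1}$ corresponds to $e^{-\lambda_k}\le\eta\le1$. By (12), $\eta$ reaches $1$, and it cannot pass the equilibrium $\sqrt2$. Thus $T_k(I_{k+1})\subset I_k$.

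By compactness there are $y^k\in I_k$ with $T_k(y^{k+1})=y^k$ for all $k$. The corresponding arcs form a curve issuing from the origin. It has finite length, since $x$ and $y$ are monotone along it, and it is traversed in finite time, since $\dot x\ge1$. On reaching $x=x_0$ it may stay at rest. This is a solution, and it satisfies (4) because $f$ is continuous on its domain and smooth inside each layer. The same construction with $y^k=0$ gives a second solution.

$*$ **Proof of (b).** Suppose that $(x(t),y(t))$ is a solution from the origin. Since $\partial f$ is empty on $\{x\le0\}$, we have $x(t)>0$ a.e. Also $\dot x\ge0$ a.e. So there is $k_0\ge1$ such that the solution crosses all layers $k\ge k_0$, in decreasing order of $k$.

In the layers of index greater than $k$, the function $f$ does not depend on $y_k$. Hence $y_k=0$ on entry into layer $k$. Properties 2 and 4 then give
$$\|P_{k-1}y\|\ge c\,\delta_k\quad\text{on exit from layer }k,\qquad k\ge k_0. \tag{13}$$

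Apply (13) to layer $k+1$. It says that $\|P_k\eta\|\ge ce^{-\lambda_k}$ on entry into layer $k$, in the variables of that layer. By (12) and property 2, the flow of $E_k$ brings $\|P_k\eta\|$ to a value at least $1$. By property 3, the flow of $G_k$ then does nothing. So $y_k$ is still zero on exit from layer $k$, and by property 1 it remains zero in the following layers.

This holds for every $k\ge k_0$. Hence $P_{k_0-1}y=0$ on exit from layer $k_0$, contrary to (13). $\square$

**Remark 4.3.** With $n_k=1$, the planar function above is defined and satisfies (3) whenever $K$ is unbounded, even if $(O)$ holds. Layer $k$ then contains points with $y=0$ where $\|\nabla f\|=2\sigma_k$ and $\partial_{yy}^2f=-\varepsilon\kappa_k\sigma_k^2$. So Theorem 3.1(b) does cover functions that are not of order two.

### 4.2. Failure of $(N)$

**Proposition 4.4.** *Let $\varphi$ be a modulus that does not satisfy $(N)$. Then $\mathcal M(\varphi)$ contains*

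(a) *a bounded continuous function on $\mathbb R$ that is not $\Phi$-convex for any continuous $\Phi$;*

(b) *a bounded continuous function on $\mathbb R\times\ell^2$ for which (P) has no solution on $[0,+\infty[$ from some $u_0\in\operatorname{dom}\partial f$.*

**Proof.** Both $s/\varphi(s)$ and $1/\varphi(s)$ are integrable on $[0,+\infty[$.

(a) Put $X(s):=2\int_{s/2}^\infty d\sigma/\varphi(\sigma)$. This function decreases strictly to $0$, is integrable, and satisfies $X(s)\ge s/\varphi(s)$. Let $q$ be its inverse on $]0,X(0)]$, extended by $0$ to the right. Then $\int_0^\infty q=\int_0^\infty X<\infty$. Define
$$f(x):=0\quad(x\le0),\qquad f(x):=-\int_0^xq\quad(x>0).$$
This function is convex on each half-line, and $\partial f(0)=\emptyset$. For $x<0<y$, inequality (2) reads $q(y)\le\varphi(q(y))(y-x)$, which follows from $X(s)\ge s/\varphi(s)$. So $f\in\mathcal M(\varphi)$.

If (1) held, letting $x\uparrow0$ with $v=0$ would give $f(y)\ge-Cy^2$ for small $y>0$. This is impossible because $q(0+)=+\infty$.

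(b) Condition $(O)$ fails as well. Take the function of Proposition 4.2(b) and redefine it on $\{x<0\}$ as follows. Let $\varphi_1(s):=\frac12\varphi(s/2)$ and $X_1:=\int_0^\infty ds/\varphi_1(s)$. Define $p(x)$ by
$$|x|=\int_{p(x)}^\infty\frac{ds}{\varphi_1(s)}\quad(-X_1<x<0),\qquad p(x):=0\quad(x\le-X_1),$$
and put $f(x,y):=\int_x^0p$ for $x<0$. Since $\int p=\int_0^\infty s\,ds/\varphi_1(s)<\infty$, the new function is bounded and continuous. Its subdifferential is still empty on $\{x=0\}$.

For $x<x'<0$ we have $p(x')-p(x)\le\varphi_1(p(x'))(x'-x)$, which gives (2) on $\{x<0\}$. It remains to compare $z=(x,y)$ and $z'=(x',y')$ with $x<0<x'$. Their subgradients have the form $v=(-p(x),0)$ and $v'=(-q,0)-\nabla B(z')$, with $-q\in\partial a(x')$. By (11), $q\le2\|v'\|$, so
$$q-p(x)\le\varphi_1(q)|x|\le\tfrac12\varphi(\|v'\|)\|z'-z\|.$$
If $z'$ is in layer $k$, then $\|v'\|\ge\sigma_k$, and
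$$\|\nabla B(z')\|\le\tfrac12\varphi(\sigma_k)(x'-x_{k+1})\le\tfrac12\varphi(\|v'\|)\|z'-z\|.$$
Otherwise $\nabla B(z')=0$. These bounds give (2).

Any solution from $u_0=(-X_1/2,0)$ obeys $\dot x=p(x)$ and $\dot y=0$ until it reaches the origin, which happens in finite time. Since $\dot x\ge0$, a continuation would stay in $\{x\ge0\}$. Proposition 4.2(b) excludes this. $\square$

### 4.3. Failure of $(L)$

**Proposition 4.5.** *Let $\varphi$ be a modulus that does not satisfy $(L)$. There is an lsc function $f\ge0$ on $\mathbb R^2$, satisfying (3) and $f(0)=0$, for which a nonconstant solution on $[0,+\infty[$, with values in $\operatorname{dom}f$, starts from the minimizer $0$.*

**Proof.** Let $D$ be the sector of the closed unit disc with polar angle in $[0,1]$.

$*$ **The construction.** We choose inductively points $p_k\ne0$ with $\|p_k\|\le2^{-k-1}$ and increasing polar angles $\theta_k<1/2$, starting from $p_0=(1/2,0)$. Given $p_k$, let $(\xi_k,\eta_k)$ be the Cartesian coordinates rotated by $\theta_k$, so that $p_k=(\|p_k\|,0)$. Put
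$$q_k:=\eta_ke^{-\mu_k\xi_k},\qquad c_k:=2e^{\mu_k}\sigma_k,\qquad F_k:=\sum_{j\le k}c_jq_j,\qquad F_{-1}:=0,$$
where $\mu_k,\sigma_k>0$ are to be chosen.

The ascending gradient line of $q_k$ from $p_k$ is the parabola $\xi_k=\|p_k\|-\mu_k\eta_k^2/2$. Fix $\mu_k$ so large that its arc up to $\xi_k=\|p_k\|/3$ has the following properties:

* its length is less than $\|p_k\|$;
* its endpoint is nonzero and has norm less than $\|p_k\|/2$;
* the polar angle has positive derivative along it and increases by less than $2^{-k-2}$.

As $\sigma_k\to\infty$, the field $\nabla F_k/c_k$ tends to $\nabla q_k$ in $C^1$ on the disc. For large $\sigma_k$, its integral curve $\gamma_k$ from $p_k$, taken over the same parameter interval, therefore has the same three properties. Let $p_{k+1}$ be the endpoint of $\gamma_k$. The difference $\theta_{k+1}-\theta_k$ has a positive limit as $\sigma_k\to\infty$. We require in addition that
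$$\sigma_k\ge1+\max_D\|\nabla F_{k-1}\|,\qquad\sigma_k\sin(\theta_{k+1}-\theta_k)\ge1,\qquad\sum_{j\le k}c_j\max_D\|D^2q_j\|\le\varphi(\sigma_k). \tag{14}$$
The left side of the last inequality is an affine function of $\sigma_k$. Since $(L)$ fails, that inequality holds for arbitrarily large $\sigma_k$, so all the requirements can be met.

$*$ **The function.** Let $f:=\sum_kc_k\max\{q_k,0\}$ on $D$, and $f:=+\infty$ elsewhere. It is nonnegative and lsc. Let $A_k$ be the closed subsector of $D$ with polar angle in $[0,\theta_k]$. If $z\in D$ lies in no $A_k$, the second inequality of (14) gives $c_kq_k(z)\ge2\|z\|>0$ for all $k$. Hence $\operatorname{dom}f=\bigcup_kA_k$.

On $A_0$ we have $f=0$. On $A_{k+1}$ only the terms with $j\le k$ contribute, so the last inequality of (14) gives condition (i) of Lemma 4.1. Between the angles $\theta_k$ and $\theta_{k+1}$ we have $f=F_k$ and
$$\partial F_k/\partial\eta_k\ge c_ke^{-\mu_k}-\max_D\|\nabla F_{k-1}\|\ge\sigma_k .$$
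In that region the projection onto $A_k$ is $(\xi_k,\eta_k)\mapsto(\xi_k,0)$, so condition (ii) holds too. Thus $f$ satisfies (3).

$*$ **The second solution.** Apart from its endpoints, $\gamma_k$ lies in an open set where $f=F_k$. So a solution runs down $\gamma_k$ from $p_{k+1}$ to $p_k$, with speed at least $1$. The arcs have finite total length and shrink to the origin. Together they form an absolutely continuous solution that leaves $0$ and reaches $p_0$ in finite time. Since $f(p_0)=0$, it may remain at $p_0$ afterwards. $\square$

## 5. The exact range of well-posedness

**Theorem 5.1.** *Let $\varphi$ be a modulus. Within each of the following three groups, the assertions are equivalent.*

**I.**

(a) *$\varphi$ satisfies $(N)$.*

(b) *Every $f\in\mathcal M(\varphi)$ is $\Phi$-convex for some continuous $\Phi$.*

(c) *For all $f\in\mathcal M(\varphi)$ and $u_0\in\operatorname{dom}\partial f$, problem (P) has a solution on $[0,+\infty[$.*

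(d) *For all such $f$ and $u_0$, it has exactly one regular solution on $[0,+\infty[$.*

**II.**

(a) *$\varphi$ satisfies $(O)$.*

(b) *For all $f\in\mathcal M(\varphi)$ and $u_0\in\operatorname{dom}f$, problem (P) has a solution on $[0,T[$ for some $T>0$.*

(c) *For all such $f$ and $u_0$, it has at most one descending solution on $[0,+\infty[$.*

(d) *For all such $f$ and $u_0$, it has exactly one solution with $\dot u\in L^2_{\rm loc}([0,+\infty[;H)$, and this solution is regular on $]0,+\infty[$ and satisfies (4) on $[0,+\infty[$.*

**III.**

(a) *$\varphi$ satisfies $(L)$.*

(b) *For all $f\in\mathcal M(\varphi)$ and $u_0\in\operatorname{dom}f$, problem (P) has at most one solution on $[0,+\infty[$.*

**Proof.** **I.** Assume $(N)$. Theorem 3.1(a) gives (c) and (d). For (b), apply Theorem 1.4 with $m=\inf f$, $S=n$, $M=m+n$ and arbitrary $r\ge1$, where $n$ is a positive integer. The constant $\Lambda_n$ does not depend on $r$. So (6) holds for all $x,y\in H$ when $\|v\|\le n$ and $f(x)-m\le n$. Take a continuous function that is at least $\Lambda_n$ on $[n-1,n]$ for each $n$. Its value at $\max\{\|v\|,f(x)-m\}$ can serve as $\Phi$. If $(N)$ fails, Proposition 4.4 refutes (b), (c) and (d).

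**II.** Under $(O)$, Theorem 3.1(b) gives (b), (c) and the existence part of (d). The uniqueness in (d) follows from (9). If $(O)$ fails, Proposition 4.2 refutes (b), (c) and (d).

**III.** Under $(L)$, the integral in (8) is finite for any two solutions, which gives uniqueness. If $(L)$ fails, Proposition 4.5 provides a nonconstant solution from $0$, while $u\equiv0$ is also a solution. $\square$
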